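# Structural Vector Autoregressions under Neglected Periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that data follow a structural periodic vector autoregression (SPVAR) with $S$ seasons, but an ordinary structural VAR (SVAR) with seasonal intercepts is fitted. We ask whether its population impulse responses equal the average of the seasonal responses. With unrestricted lag order, equality holds only if the responses are not seasonal at all. Under recursive identification, however, the gap is at most linear in the log forecast loss from ignoring periodicity, and we find the best constants. A linear bound also holds for triangular restrictions at finite horizons. It fails for long-run restrictions, but is restored if both models have a common fixed order. For recursive models of unrestricted order, we then determine which seasonal responses are compatible with a given SVAR. With two or more variables, the identified set for the average response to one shock is, up to closure, as large as without invertibility. Finally, the average response is invertible whenever seasonal variation accounts for at most a share $1/S$ of the spectrum at every frequency, and this threshold is sharp.

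## 1 Introduction

Most SVARs are fitted to monthly or quarterly data with slope coefficients that do not depend on the season. If the propagation of shocks does depend on the season, such a model is misspecified even after seasonal means are removed. For this situation, Dzikowski & Jentsch (2024) propose SPVARs, which have one impulse response function per season. In their application, they observe that the responses of an ordinary SVAR lie close to the average of the twelve seasonal responses. One of their tests lets an SVAR with seasonal intercepts stand in for this average. This raises the question of whether an SVAR really estimates the average seasonal response. If it does, existing SVAR evidence keeps a causal meaning under periodicity.

The reduced-form side of this problem is classical. Tiao & Grupe (1980) and Osborn (1991) study the constant-coefficient model implied by a periodic process and its consequences for forecasting; see also Hansen & Sargent (2013, Ch. 14). On the structural side, the closest work we know is Patilea & Raïssi (2020). For recursive VARs with constant slopes and time-varying covariances, they show that standard and averaged responses coincide only if the covariance is constant. There, the two responses differ by one constant matrix. Periodic slopes make the problem dynamic, because the SVAR residuals then contain past shocks. The same contamination arises in non-invertible models; see Lippi & Reichlin (1994), Forni et al. (2019), Wolf (2020) and Plagborg-Møller & Wolf (2022). An SPVAR is invertible, however, so those results do not say which distortions it can produce. Results on average effects of observed or proxied shocks, such as Kolesár & Plagborg-Møller (2024), do not apply either, since here the shocks are recovered from the misspecified model.

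In this paper, we answer the question in two steps. First, we bound the gap in terms of $\Delta$, the loss in log generalized forecast error variance from ignoring periodicity. For recursive identification, a single season can deviate from the SVAR by order $\sqrt\Delta$, but the average deviates only by order $\Delta$. This bound is non-asymptotic and has optimal constants when the lag order is unrestricted. We also treat other triangular identification schemes and fixed lag orders. Second, for recursive models of unrestricted order, we characterize the seasonal responses that are compatible with a given SVAR when $\Delta$ need not be small. The main tool is a construction that embeds a prescribed average response in an invertible periodic model without changing any pooled autocovariance.

Section 2 sets up the two models. Section 3 contains the bounds and Section 4 the identified sets. Section 5 gives examples and Section 6 concludes. Proofs are collected in the appendices.

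## 2 SPVAR Processes and Their SVAR Counterparts

There are $m$ variables and $S\ge2$ seasons, indexed modulo $S$. A bar denotes the average over seasons and $^*$ the conjugate transpose. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\int$ for the normalized integral over the unit circle. Let $\mathbb L$ be the group of real lower triangular matrices with positive diagonal.

Let $\mathcal W$ be the set of real $m\times m$ power series $F(z)=\sum_{k\ge0}F_kz^k$ with absolutely summable coefficients. Put $\|F\|_2^2=\sum_k\|F_k\|_F^2$ and $\|F\|_\infty=\max_{|z|=1}\|F(z)\|$. A *periodic filter* is a tuple $T=(T_1,\dots,T_S)\in\mathcal W^S$. Its action on sequences and its *pooled spectrum* are
$$(Tx)_t=\sum_{k\ge0}T_{t-k,k}\,x_{t-k},\qquad f_T(z)=\frac1S\sum_{s=1}^ST_s(z)T_s(z)^*.$$
We call $T$ *invertible* if it has an inverse that is again a periodic filter. Elements of $\mathcal W$ are regarded as filters that do not depend on $s$.

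**Assumption 2.1 (SPVAR).** We have $y_t=\mu(t)+(\Theta w)_t$, where $\mu$ has period $S$, $\{w_t\}$ is white noise with $E(w_tw_t')=I$, and $\Theta$ is an invertible periodic filter.

The matrix $\Theta_{s,h}$ is the response after $h$ periods to a shock in season $s$, and $\Sigma_\epsilon(s)=\Theta_{s,0}\Theta_{s,0}'$ is the innovation covariance. If $\Theta^{-1}$ has no lags beyond $p$, we obtain the fully identified SPVAR($p$) of Dzikowski & Jentsch (2024), who write $\Theta_h^{SIR}(s)$ for $\Theta_{s,h}$. We do not consider their in-average identification schemes.

A VAR with seasonal intercepts is fitted to the autocovariances averaged over seasons. These are the Fourier coefficients of $f_\Theta$, which is positive definite on the circle by Lemma A.1. We use the following factorization theorem (Gohberg & Krein, 1958).

> If $f$ is Hermitian positive definite on the circle and has real, absolutely summable Fourier coefficients, then $f=\Psi\Psi^*$ for an invertible $\Psi\in\mathcal W$. This factor is unique up to a constant orthogonal matrix on the right.

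By Jensen's formula, $\log\det(\Psi_0\Psi_0')=\int\log\det f$. We call an invertible factor $\Psi$ of $f_\Theta$ an *SVAR counterpart* of $\Theta$. Its coefficients are the population responses of an SVAR with unrestricted lag order. Except in Section 3.3, neither model has a restricted order.

A *triangular scheme* is a map $\mathcal L(F)=\sum_kZ_kF_k$ with a bounded sequence of real $m\times m$ matrices $Z_k$.

**Assumption 2.2 (Common Identification).** For a given triangular scheme, $\mathcal L(\Psi)\in\mathbb L$ and $\mathcal L(\Theta_s)\in\mathbb L$ for all $s$.

The *recursive* scheme is $\mathcal L(F)=F_0$, and the scheme of Blanchard & Quah (1989) is $\mathcal L(F)=F(1)$. The mixed scheme of Dzikowski & Jentsch (2024) is also triangular. With the shocks ordered as supply, demand and monetary policy, its first two rows are, up to sign, the long-run and impact effects on industrial production. The third row only normalizes a sign.

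Throughout, $G_s=\Psi^{-1}\Theta_s$, so that $f_G=I$ on the circle. We measure periodicity by
$$\Delta=\log\det(\Psi_0\Psi_0')-\frac1S\sum_{s=1}^S\log\det\Sigma_\epsilon(s),\qquad \eta=\max_{|z|=1}\ \max_{0\ne a\in\mathbb C^m}\frac{a^*f_{\Theta-\bar\Theta}(z)a}{a^*f_\Theta(z)a}.$$
The *forecast loss* $\Delta$ depends only on the two reduced forms. The *seasonal share* $\eta$ is the largest fraction of the spectrum that is due to seasonal variation in the responses. Since $f_\Theta=\bar\Theta\bar\Theta^*+f_{\Theta-\bar\Theta}$, we have $\eta=\|I-\bar G\bar G^*\|_\infty$.

**Remark 2.1 (Seasonally Adjusted Data).** Suppose that all variables are passed through the same absolutely summable scalar filter $a$, possibly two-sided, with $\log|a|$ integrable. The pooled spectrum becomes $|a|^2f_\Theta$, with Wold factor $a_+\Psi$, where $a_+$ is the outer function of modulus $|a|$. This distortion, which is present even without periodicity (see Doppelt, 2021), comes on top of the gap studied here.

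## 3 Bounds for SVAR Impulse Responses

### 3.1 Recursive Identification

The shocks recovered by the SVAR are $u=Gw$. Let $V=f_{I-G}$ be the pooled spectrum of the error $w-u$, let $V_k$ be its Fourier coefficients, and put
$$v=\int\operatorname{tr}V=\frac1S\sum_{s=1}^S\|\Psi^{-1}(\Theta_s-\Psi)\|_2^2 .$$
The first result holds for any identification scheme.

**Theorem 3.1 (Gap Identity).** *Under Assumption 2.1, every SVAR counterpart satisfies $v=2\operatorname{tr}(I-\Psi_0^{-1}\bar\Theta_0)$ and*
$$\Psi_h-\bar\Theta_h=\Psi_h(I-\bar G_0)+\sum_{k=1}^h\Psi_{h-k}V_k,\qquad \|V_k\|_F\le v. \tag{1}$$
*In particular, $\Psi_0=\bar\Theta_0$ holds if and only if $\Theta_s=\Psi$ for all $s$.*

Thus, seasonality at any horizon already makes the SVAR miss the average response on impact. To bound the gap, fix a variable $i$, a shock $j$ and a horizon $h$. Let $P_j=\operatorname{diag}(0,\dots,0,\frac12,1,\dots,1)$, with $\frac12$ in position $j$, and define
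$$a(z)=\Big(P_j\Psi_h'+\sum_{k=1}^hz^k\Psi_{h-k}'\Big)e_i,\qquad \lambda_\pm(z)=\frac12\Big(\operatorname{Re}a_j(z)\pm\sqrt{|a(z)|^2-(\operatorname{Im}a_j(z))^2}\Big).$$
The constants $b_+=\max_{|z|=1}\lambda_+(z)\ge0$ and $b_-=\min_{|z|=1}\lambda_-(z)\le0$ depend only on the SVAR responses up to horizon $h$.

**Theorem 3.2 (Sharp Bounds under Recursive Identification).** *Under Assumptions 2.1 and 2.2 with the recursive scheme, we have $v\le\Delta$ and*
$$b_-\Delta\ \le\ e_i'(\Psi_h-\bar\Theta_h)e_j\ \le\ b_+\Delta. \tag{2}$$
*The constants are optimal for every $S\ge 2$ and every invertible $\Psi\in\mathcal W$ with $\Psi_0\in\mathbb L$. Over recursive SPVARs with counterpart $\Psi$ and $\Delta\le d$, the supremum and infimum of the gap in (2) are $(b_\pm+o(1))d$ as $d\to0$.*

For instance, a scalar AR(1) counterpart with $\Psi_k=\phi^k$ and $0<\phi<1$ has $b_+=\phi^h/2+(1-\phi^h)/(1-\phi)$.

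### 3.2 Short- and Long-Run Restrictions

For a general triangular scheme, put $R_k=\mathcal L(\Psi)^{-1}\mathcal L(z^k\Psi)$ and $\kappa=\sum_{k\ge0}\|R_k\|$. This sum is finite whenever the scheme involves only finitely many horizons.

**Theorem 3.3 (Finite-Horizon Restrictions).** *Under Assumptions 2.1 and 2.2 with $\kappa<\infty$,*
$$\|\Psi_h-\bar\Theta_h\|_F\le\sqrt2\,\kappa\,(1+2\kappa\sqrt m)^2\,\Delta\sum_{k=0}^h\|\Psi_k\|.$$

Long-run restrictions behave differently.

**Theorem 3.4 (Failure under Long-Run Restrictions).** *Let $\Psi\in\mathcal W$ be invertible, let $Q$ be orthogonal with $\det Q=1$, and fix $h\ge0$. There is a sequence of SPVARs $\Theta^{(n)}$, all with counterpart $\Psi$, such that for all seasons $s$:*

1. *$\Delta\to0$, $\eta\to0$ and $\|\Theta_s^{(n)}-\Psi Q\|_2\to0$;*
2. *$\Theta^{(n)}_{s,k}=\rho_n\Psi_kQ$ for $k\le h$, where $0<\rho_n\to1$;*
3. *the long-run matrix $\Theta_s^{(n)}(1)$ is a positive multiple of $\Psi(1)$.*

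These SPVARs satisfy, in every season, all long-run zero and sign restrictions that $\Psi$ satisfies. They also satisfy all such restrictions up to horizon $h$ that $\Psi Q$ satisfies. Under the Blanchard–Quah scheme, the true responses can therefore be close to any rotation of the SVAR responses, however small $\Delta$ and $\eta$ are.

The mechanism is related to the fragility of long-run sums (Sims, 1972; Faust & Leeper, 1997) and the discontinuity of spectral factorization (Anderson, 1985). Here, however, the pooled spectrum is held exactly fixed, including at frequency zero.

### 3.3 Fixed Lag Order

Suppose now that the data follow an SPVAR($p$) and that an SVAR($p$) with seasonal intercepts is fitted by population least squares. In this subsection only, $\Psi$ denotes the response function of this SVAR($p$), and $G$, $V$, $v$ and $\Delta$ are defined from it. Let $\Gamma$ be the seasonal average of the covariance matrices of $(y_{t-1}',\dots,y_{t-p}')'$, and put
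$$X(z)=(z\Psi(z)',\dots,z^p\Psi(z)')',\qquad K=\max_{|z|=1}\|X(z)^*\Gamma^{-1}X(z)\|.$$
The constant $K$ is determined by the fitted VAR. It equals $p$ if that VAR is white noise.

**Theorem 3.5 (Bounds for Fixed Lag Order).** *Let Assumptions 2.1 and 2.2 hold in this setting.*

1. *Under the recursive scheme, $\|\Psi^{-1}(\Psi-\bar\Theta)\|_2\le\sqrt{1+2K}\,\Delta$.*
2. *Under any triangular scheme, including those with long-run restrictions, $\|\Psi-\bar\Theta\|_2\le C\Delta$. The constant $C$ depends only on $\Psi$, $p$, $S$ and the scheme.*

Part 2 covers the model class and identification scheme in the main application of Dzikowski & Jentsch (2024), with the SVAR fitted to unadjusted data. By Theorem 3.4, it has no analogue for unrestricted order.

**Remark 3.1 (Relationship to Montiel Olea et al., 2024).** These authors show that omitted moving average terms bias VAR responses at first order, so that barely detectable misspecification can matter. Omitted periodicity is more benign if the target is $\bar\Theta$. With $N$ years of data, the Gaussian likelihood ratio statistic for constant slopes and covariances is $SN\widehat\Delta$. Periodicity with $\Delta=O(1/N)$ produces a gap of only $O(1/N)$. The gap remains $o(N^{-1/2})$ as long as $\Delta=o(N^{-1/2})$.

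## 4 Identified Sets for Seasonal Impulse Responses

We now ask what a recursive SVAR reveals when $\Delta$ is not known to be small. In this section, fix an invertible $\Psi\in\mathcal W$ with $\Psi_0\in\mathbb L$. Let $\mathcal S(\Psi)$ be the set of recursive SPVARs, of unrestricted order, with counterpart $\Psi$. Limits and closures are coefficientwise unless stated otherwise.

With $\omega=e^{2\pi\mathrm i/S}$, the *alias matrix* of a periodic filter $T$ is the block matrix
$$M_T(z)=\Big(\frac1S\sum_{s=1}^S\omega^{(j-l)s}\,T_s(\omega^jz)\Big)_{j,l=0,\dots,S-1}.$$
This is a standard tool for periodic systems; see, e.g., Chen & Qiu (1997).

**Theorem 4.1 (Identified Set).** *Let $G_1,\dots,G_S$ be real $m\times m$ power series with $G_{s,0}\in\mathbb L$. Then $(\Psi G_s)_s$ lies in the closure of $\mathcal S(\Psi)$ if and only if the series converge in the open unit disc and*
$$f_G(z)\le I,\qquad\det M_G(z)\ne0\qquad\text{for all }|z|<1. \tag{3}$$
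*If (3) holds and $G_s$ does not depend on $s$, the approximating SPVARs can be chosen with $\max_s\|\Theta_s-\bar\Theta\|_2\to0$.*

Every member of $\mathcal S(\Psi)$ reproduces the SVAR spectrum exactly. For responses up to any given horizon, this equality is nevertheless no more informative than an upper bound on the spectrum. For a single shock, the determinant condition disappears as well.

**Corollary 4.1 (Responses to a Single Shock).** *Let $m\ge2$ and fix a shock $j$. The closure of $\{\bar\Theta e_j:\Theta\in\mathcal S(\Psi)\}$ consists of all $\Psi g$, where $g$ is a real vector power series with*
$$|g(z)|\le1\ \text{ for }|z|<1,\qquad g_i(0)=0\ \text{ for }i<j,\qquad g_j(0)\ge0.$$
*Each such response is a limit along a sequence with $\max_s\|\Theta_s-\bar\Theta\|_2\to0$.*

For $\theta=\Psi g$, the condition $|g|\le1$ says that $\theta\theta^*\le\Psi\Psi^*$ on the circle. This inequality holds in any moving average model with orthonormal shocks and spectrum $\Psi\Psi^*$, invertible or not. Hence, invertibility adds no information about the average response to one shock.

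For example, $g=-ze_j$ reverses the SVAR response and delays it by one period. The choice $g=ze_l$ gives the delayed response that the SVAR attributes to shock $l$. Both can be approached with arbitrarily small seasonal differences in the responses, although Theorem 3.2 prevents $\Delta$ from being small.

In these constructions, the seasonal variation is concentrated in narrow frequency bands. A bound on the seasonal share excludes this.

**Theorem 4.2 (The Threshold $1/S$).**

1. *Under Assumption 2.1, $\eta\le1/S$ implies that $\bar\Theta$ is invertible. If also $\Theta\in\mathcal S(\Psi)$, then (2) holds with $\Delta$ replaced by $-m\log(1-\eta)$.*
2. *Conversely, let $B\in\mathcal W$ be invertible with $B_0\in\mathbb L$ and $(1-1/S)I<BB^*<I$ on the circle. Then $\bar\Theta=\Psi B$ for some $\Theta\in\mathcal S(\Psi)$.*
3. *There is a sequence in $\mathcal S(\Psi)$ with $\eta\to1/S$ along which $\bar\Theta$ is not invertible and $\bar\Theta(z)\to-\sqrt{1-1/S}\,z\Psi(z)$ uniformly on the closed disc.*

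For monthly data, the threshold is a seasonal share of about 8.3%. Just above it, the average response can be close to $-0.96$ times the SVAR response, delayed by one month.

## 5 Examples

**A second-order gap.** Let $S=2$ and $y_t=(-1)^t\alpha y_{t-1}+w_t$ with $|\alpha|<1$. Then
$$\Theta_s(z)=\frac{1-(-1)^s\alpha z}{1+\alpha^2z^2},\qquad\Psi=\sqrt{1+\alpha^2}\;\bar\Theta,\qquad\Delta=\log(1+\alpha^2).$$
The seasons differ by order $\alpha$, while the SVAR misses their average by order $\alpha^2$.

**A gap in a non-seasonal response.** Let $S=2$, $y_{1t}=(-1)^t\alpha y_{2,t-1}+w_{1t}$ and $y_{2t}=w_{2t}$. The first shock has unit impact on $y_1$ in both seasons and no other effect. Yet $\Psi=\operatorname{diag}(\sqrt{1+\alpha^2},1)$. The null hypothesis in Appendix E of Dzikowski & Jentsch (2024), which equates one entry of the seasonal responses with the SVAR entry, can thus fail even though that entry is not seasonal.

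**Long-run restrictions.** Let $S=2$, $\beta=(2/3,2)'$, $x(z)=(z+\dots+z^q)/q$ and $\Theta_s=I+(-1)^sx(z)\beta e_1'$. This triangular filter is invertible by a Neumann series. It satisfies the Blanchard–Quah scheme in both seasons, and $\bar\Theta=I$.

An invertible factor of $f_\Theta=I+|x|^2\beta\beta'$ is $I+(\phi-1)\beta\beta'/|\beta|^2$, where $\phi$ is the invertible scalar factor of $1+|\beta|^2|x|^2$ with $\phi(0)>0$. Since $\phi(1)=7/3$, the first row of this matrix at $z=1$ is $(17,6)/15$. The SVAR must therefore rotate it by $\arctan(6/17)\approx19^\circ$ for every $q$. Meanwhile, $\Delta=2\log\phi(0)\le|\beta|^2\int|x|^2=40/(9q)$. As $q\to\infty$, the SVAR impact matrix converges to this rotation, although the true impact matrix is $I$ in both seasons.

**A sign reversal.** Let $y_t=\varepsilon w_t-w_{t-1}$ in all seasons except the first, where $y_t=\varepsilon w_t$. For $0<\varepsilon<1$, this moving average would not be invertible without the exception. With it,
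$$w_{Sn+s}=\sum_{k=0}^{s-1}\varepsilon^{-k-1}y_{Sn+s-k},\qquad s=1,\dots,S, \tag{4}$$
so the process is an SPVAR($S-1$). For $S=12$ and $\varepsilon=1/2$, the cumulated response is $-1/2$ in eleven of the twelve months. The SVAR has $\Psi(z)\approx0.97-0.47z$ and reports a cumulated response of $+1/2$.

## 6 Conclusion

An SVAR fitted to periodic data recovers the average seasonal response only approximately. The error is of the order of the forecast loss under finite-horizon triangular restrictions, and under all triangular restrictions at a common fixed lag order. Long-run restrictions give no such guarantee when the order is unrestricted. Without bounds on the order or the amount of periodicity, a multivariate recursive SVAR reveals no more about one shock than it would without invertibility. Reporting $\widehat\Delta$ alongside an SVAR is therefore informative, and it requires no structural identification of the periodic model. Our results concern population responses, and we leave inference on the bounds open.

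## References

Anderson, B. D. O. (1985), 'Continuity of the spectral factorization operation', *Matemática Aplicada e Computacional* 4, 139–156.

Blanchard, O. J. & Quah, D. (1989), 'The dynamic effects of aggregate demand and supply disturbances', *American Economic Review* 79, 655–673.

Chen, T. & Qiu, L. (1997), 'Linear periodically time-varying discrete-time systems: Aliasing and LTI approximations', *Systems & Control Letters* 30, 225–235.

Doppelt, R. (2021), 'Should macroeconomists use seasonally adjusted time series?', Manuscript, Michigan State University.

Dzikowski, D. & Jentsch, C. (2024), 'Structural periodic vector autoregressions', arXiv:2401.14545.

Faust, J. & Leeper, E. M. (1997), 'When do long-run identifying restrictions give reliable results?', *Journal of Business & Economic Statistics* 15, 345–353.

Forni, M., Gambetti, L. & Sala, L. (2019), 'Structural VARs and noninvertible macroeconomic models', *Journal of Applied Econometrics* 34, 221–246.

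Gohberg, I. C. & Krein, M. G. (1958), 'Systems of integral equations on a half line with kernels depending on the difference of arguments', *Uspekhi Matematicheskikh Nauk* 13(2), 3–72.

Hansen, L. P. & Sargent, T. J. (2013), *Recursive Models of Dynamic Linear Economies*, Princeton University Press.

Kolesár, M. & Plagborg-Møller, M. (2024), 'Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly', arXiv:2411.10415.

Lippi, M. & Reichlin, L. (1994), 'VAR analysis, nonfundamental representations, Blaschke matrices', *Journal of Econometrics* 63, 307–325.

Montiel Olea, J. L., Plagborg-Møller, M., Qian, E. & Wolf, C. K. (2024), 'Double robustness of local projections and some unpleasant VARithmetic', arXiv:2405.09509.

Osborn, D. R. (1991), 'The implications of periodically varying coefficients for seasonal time-series processes', *Journal of Econometrics* 48, 373–384.

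Patilea, V. & Raïssi, H. (2020), 'Orthogonal impulse response analysis in presence of time-varying covariance', arXiv:2003.11188.

Plagborg-Møller, M. & Wolf, C. K. (2022), 'Instrumental variable identification of dynamic variance decompositions', *Journal of Political Economy* 130, 2164–2202.

Potapov, V. P. (1955), 'The multiplicative structure of J-contractive matrix functions', *Trudy Moskovskogo Matematicheskogo Obshchestva* 4, 125–236.

Sims, C. A. (1972), 'The role of approximate prior restrictions in distributed lag estimation', *Journal of the American Statistical Association* 67, 169–175.

Tiao, G. C. & Grupe, M. R. (1980), 'Hidden periodic autoregressive-moving average models in time series data', *Biometrika* 67, 365–373.

Whittle, P. (1963), 'On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix', *Biometrika* 50, 129–134.

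Wolf, C. K. (2020), 'SVAR (mis)identification and the real effects of monetary policy shocks', *American Economic Journal: Macroeconomics* 12(4), 1–32.

## A Proofs of Theorems 3.1 and 3.2

We start with some notation. Let $W$ be Hermitian positive semidefinite on the circle, with real, absolutely summable Fourier coefficients. Write $[W]$ for the unique $F\in\mathcal W$ with lower triangular $F_0$ and $F+F^*=W$ on the circle. Thus, $F_k=W_k$ for $k\ge1$, and $F_0$ is the lower triangle of $W_0$ with halved diagonal. Since $\|W(z)\|_F\le\operatorname{tr}W(z)$, we have the Carathéodory-type bounds
$$\|W_k\|_F\le\int\operatorname{tr}W,\qquad\|[W]_k\|_F\le\int\operatorname{tr}W=2\operatorname{tr}[W]_0. \tag{A.1}$$
On the circle, $x_\tau=e^{-\tau[W](z)}x$ satisfies $\frac{d}{d\tau}|x_\tau|^2=-x_\tau^*W(z)x_\tau$. Hence, $\|e^{-\tau[W]}\|_\infty\le1$ for $\tau>0$, with strict inequality if $W$ is positive definite. Moreover, $e^{-\tau[W](z)}$ is unitary wherever $W(z)=0$. We also use
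$$\operatorname{tr}(I-A)\le-\log\det A\qquad\text{for }A\in\mathbb L. \tag{A.2}$$

**Proof of Theorem 3.1.** As $f_G=I$, expanding the definition of $V$ gives
$$V=2I-\bar G-\bar G^*. \tag{A.3}$$
Therefore, $v=2\operatorname{tr}(I-\bar G_0)$ and $V_k=-\bar G_k$ for $k\ge1$. Comparing coefficients in $\Psi-\bar\Theta=\Psi(I-\bar G)$ and using (A.1) yields (1). If $\Psi_0=\bar\Theta_0$, then $v=0$, so $\Theta_s=\Psi$ for all $s$. The converse is immediate. ∎

**Proof of Theorem 3.2.** All $G_{s,0}$ belong to $\mathbb L$. By (A.2),
$$v=\frac2S\sum_s\operatorname{tr}(I-G_{s,0})\le-\frac2S\sum_s\log\det G_{s,0}=\Delta. \tag{A.4}$$
By (A.3), $I-\bar G=[V]$. For any $W$ as above, $[W]_0e_j=P_jW_0e_j$, and therefore
$$e_i'(\Psi[W])_he_j=\int a^*We_j=\int\operatorname{tr}(W\Lambda),\qquad\Lambda=\tfrac12(e_ja^*+ae_j'). \tag{A.5}$$
The second equality holds because the left-hand side is real. The Hermitian matrix $\Lambda$ has rank at most two, and
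$$\operatorname{tr}\Lambda=\operatorname{Re}a_j,\qquad\operatorname{tr}\Lambda^2=\tfrac12\big(|a|^2+(\operatorname{Re}a_j)^2-(\operatorname{Im}a_j)^2\big).$$
Its non-zero eigenvalues are thus the non-zero numbers among $\lambda_-\le0\le\lambda_+$. Taking $W=V$ shows that the gap lies in $[b_-v,b_+v]$. With (A.4), this proves (2).

We prove optimality of $b_+$; the argument for $b_-$ is the same. If $b_+=0$, take $\Theta_s=\Psi$. Otherwise, choose $|\zeta|=1$ and a unit vector $x$ with $x^*\Lambda(\zeta)x=b_+$. For a Fejér kernel $\chi$ and $0<\varepsilon<1$, put
$$W(z)=\frac{1-\varepsilon}2\big\{\chi(z/\zeta)\,xx^*+\chi(z\zeta)\,(xx^*)'\big\}+\frac\varepsilon mI.$$
This function is positive definite, has real coefficients and satisfies $\int\operatorname{tr}W=1$. Since $\Lambda(z^{-1})=\Lambda(z)'$, suitable choices of $\chi$ and $\varepsilon$ bring $\int\operatorname{tr}(W\Lambda)$ arbitrarily close to $b_+$.

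Fix such a $W$ and let $B=e^{-d[W]}$. Then $B_0\in\mathbb L$, $-2\log\det B_0=d$ and $\|B\|_\infty<1$. For small $d$, condition (i) of Lemma A.2 holds. The lemma gives a recursive SPVAR with counterpart $\Psi$, average $\Psi B$ and $\Delta=d$. By (A.5), its gap is $d\int\operatorname{tr}(W\Lambda)+O(d^2)$. ∎

**Lemma A.1 (Alias Matrices).** *Let $T$ and $U$ be periodic filters.*

1. *We have $M_{TU}=M_TM_U$ and $\det M_T(0)=\prod_s\det T_{s,0}$.*
2. *The filter $T$ is invertible if and only if $\det M_T(z)\ne0$ for $|z|\le1$.*
3. *The $j$-th diagonal blocks of $M_T(z)$ and $M_T(z)M_T(z)^*$ are $\bar T(\omega^jz)$ and $f_T(\omega^jz)$. If $T\in\mathcal W$, then $M_T$ is block diagonal.*

*Proof.* Let $x(z)$ generate a summable one-sided sequence. Its part in season $s$ is generated by $S^{-1}\sum_l\omega^{-ls}x(\omega^lz)$. Hence, $T$ acts on the vector $(x(\omega^jz))_j$ as multiplication by $M_T(z)$.

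On the stacked sequence $(x_{Sn}',\dots,x_{Sn+S-1}')'$, the filter acts as an $Sm\times Sm$ power series $\tilde T$. The map $T\mapsto\tilde T$ is an algebra isomorphism onto the real, absolutely summable series with block lower triangular constant term. The two descriptions are linked by
$$M_T(z)=E(z)\tilde T(z^S)E(z)^{-1},\qquad E(z)=\big((\omega^jz)^rI\big)_{j,r=0,\dots,S-1},\quad z\ne0.$$
This gives part 1, by continuity at $z=0$. Part 2 follows from Wiener's lemma applied to $\tilde T$. Part 3 follows from $\sum_l\omega^{l(s-s')}=S\,1\{s=s'\}$. ∎

**Lemma A.2 (Periodic Completion).** *Let $B\in\mathcal W$ be invertible with $\|B\|_\infty<1$, and let $D$ be an invertible factor of $I-BB^*$. For $q\ge1$, define*
$$U_s=B+c_sz^qD,\qquad c_s=\cos(2\pi s/S)+\sin(2\pi s/S).$$
*Then $\bar U=B$, $U_{s,0}=B_0$ and $f_U=I$ on the circle. With $\gamma(z)=\|B(z)^{-1}\|^2-1$, the filter $U$ is invertible if either*

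- *(i) $\gamma(z)<1/(S-1)$ for all $|z|=1$, or*
- *(ii) $\gamma(z)\gamma(\omega z)<1/4$ for all $|z|=1$.*

*In that case, for any invertible $\Psi\in\mathcal W$, the SPVAR $\Psi U$ has counterpart $\Psi$, average $\Psi B$ and $\Delta=-2\log|\det B_0|$.*

*Proof.* The numbers $c_s$ have mean zero, and $c_s^2=1+\sin(4\pi s/S)$ has mean one. This gives the first claims.

Put $Y=z^qB^{-1}D$. On the circle, $YY^*=(B^*B)^{-1}-I$, so $\|Y\|^2=\gamma$. We have $M_{B^{-1}U}=I+\mathbf Y\mathbf C$, where
$$\mathbf Y=\operatorname{diag}\big(Y(\omega^jz)\big)_j,\qquad\mathbf C=\tfrac{1-\mathrm i}2\,\mathbf P+\tfrac{1+\mathrm i}2\,\mathbf P^{-1},$$
and $\mathbf P$ is the cyclic block shift. The Hermitian matrix $\mathbf C$ has eigenvalues $c_s$, so $\|\mathbf C\|^2\le\min(2,S-1)$.

Under (i), $\|\mathbf Y\mathbf C\|<1$ on the circle. Under (ii), the bound $\|\mathbf Y\mathbf P^{\pm1}\mathbf Y\|<1/2$ gives $\|\mathbf Y\mathbf C\mathbf Y\|<1/\sqrt2$. In both cases, $\|(\mathbf Y\mathbf C)^2\|<1$ on the circle, and thus on the closed disc by the maximum principle. Hence, $I+\mathbf Y\mathbf C$ is non-singular there, and Lemma A.1 applies. ∎

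## B Proof of Theorem 3.3

Write $G_s=\tilde G_sQ_s$ with $Q_s$ orthogonal and $\tilde G_{s,0}\in\mathbb L$. Since $f_{\tilde G}=I$, (A.4) gives $S^{-1}\sum_s\|\tilde G_s-I\|_2^2\le\Delta$. Put $E_s=\sum_kR_k(\tilde G_s-I)_k$. Then $\|E_s\|_F\le\kappa\|\tilde G_s-I\|_2$. As $R_0=I$,
$$(I+E_s)Q_s=\mathcal L(\Psi)^{-1}\mathcal L(\Theta_s)\in\mathbb L.$$

We claim that $(I+E)Q\in\mathbb L$ with $Q$ orthogonal implies $\|Q-I\|_F^2\le4m\|E\|_F^2$. Let $\alpha=\sum_{i<j}Q_{ij}^2$, and let $\beta$ be the sum of $Q_{jj}^2$ over the negative diagonal entries. Each entry in these sums is bounded in modulus by the corresponding entry of $EQ$. Hence, $\alpha+\beta\le\|E\|_F^2$.

If $Q$ is partitioned after row and column $j$, its two off-diagonal blocks have the same Frobenius norm. The part of column $j$ below the diagonal therefore has squared norm at most $\alpha$. It follows that $\sum_j(1-Q_{jj}^2)\le m\alpha$. For $|x|\le1$, we have $1-x\le2(1-x^2)+2x^21\{x<0\}$. Thus,
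$$\|Q-I\|_F^2=2\sum_j(1-Q_{jj})\le4(m\alpha+\beta)\le4m\|E\|_F^2,$$
as claimed. Since $\|G_s-I\|_2\le\|\tilde G_s-I\|_2+\|Q_s-I\|_F$, we obtain
$$v\le(1+2\kappa\sqrt m)^2\Delta. \tag{B.1}$$

Averaging the restrictions over seasons shows that $\sum_kR_k\bar G_k=\bar G_0-\sum_{k\ge1}R_kV_k$ is lower triangular. The strictly upper triangular part $A$ of $I-\bar G_0$ therefore satisfies $\|A\|_F\le(\kappa-1)v$. By (A.3), $I-\bar G_0=[V]_0+A-A'$, so $\|I-\bar G_0\|_F\le\sqrt2\kappa v$. Inserting this and (B.1) into (1) completes the proof. ∎

## C Proof of Theorem 3.4

Write $Q=e^A$ with $A$ real and skew-symmetric and $\|A\|\le\pi$. With $\ell_n=\sum_{l=1}^n1/l$, define
$$\phi_n(z)=\frac1{\ell_n}\sum_{l=1}^n\frac{z^{(h+1)l}}l,\qquad\rho_n=e^{-3\pi/\ell_n},\qquad B=\rho_n\exp\big((1-\phi_n)A\big).$$
The classical bound $|\sum_{l\le n}\sin(lx)/l|\le2$ gives $|\operatorname{Im}\phi_n|\le2/\ell_n$ on the circle. The matrix $A$ is normal with imaginary eigenvalues. Hence, the singular values of $B$ on the circle lie in $[e^{-5\pi/\ell_n},e^{-\pi/\ell_n}]$.

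For large $n$, Lemma A.2(i) applies with $q=h+1$. As $B(1)=\rho_nI$, we can multiply $D$ on the right by an orthogonal matrix to achieve $D(1)=\sqrt{1-\rho_n^2}\,I$. Put $\Theta^{(n)}=\Psi U$.

Then $\Delta=6\pi m/\ell_n\to0$ and $\eta=\|D\|_\infty^2\le1-e^{-10\pi/\ell_n}\to0$. Since $|\phi_n|\le1$ and $\|\phi_n\|_2\to0$, we also have $\|B-Q\|_2\to0$. This proves part 1. Part 2 follows from $U_s=\rho_nQ+O(z^{h+1})$. Finally, $U_s(1)=(\rho_n+c_s\sqrt{1-\rho_n^2})I$ is a positive multiple of $I$ for large $n$, which proves part 3. ∎

## D Proof of Theorem 3.5

We may take $\mu=0$. The fitted VAR solves the Yule–Walker equations for the positive definite spectrum $f_\Theta$. It is therefore stable and reproduces the pooled autocovariances up to lag $p$ (Whittle, 1963). In particular, $\int XX^*=\Gamma$.

**Part 1.** The standardized residuals $u=Gw$ have pooled covariance $I$, that is, $\int f_G=I$. Hence, (A.3) still holds for the coefficient at lag zero. As before, this gives $v\le\Delta$ and $\|I-\bar G_0\|_F\le v$.

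Let $x_t=(y_{t-1}',\dots,y_{t-p}')'$ and $w_t^-=(w_{t-1}',w_{t-2}',\dots)'$. Define matrices with square-summable rows by
$$u_t=G_{t,0}w_t+b_tw_t^-,\qquad\Gamma^{-1/2}x_t=J_tw_t^-,\qquad\Gamma^{-1/2}(Xw)_t=Jw_t^-.$$
Both $b_t$ and $J_t$ are periodic, $\bar b=(\bar G_1,\bar G_2,\dots)$ and $JJ'=I$. Each $J_t$ has rank $mp$, because the impact matrices are non-singular. Let $\Pi_t$ and $\Pi=J'J$ be the orthogonal projections onto the row spaces of $J_t$ and $J$.

The normal equations state that $\sum_{t=1}^Sb_tJ_t'=0$. Therefore,
$$\|\bar b\,\Pi\|_F=\|\bar bJ'\|_F\le\frac1S\sum_t\|b_t\|_F\|J-J_t\|. \tag{D.1}$$
Since both models have order $p$, the vector $b_tw_t^-$ is a linear function of $x_t$. Thus, $b_t=b_t\Pi_t$. The ranges of $\Pi_t$ and $\Pi$ have the same finite dimension, so $\|\Pi_t(I-\Pi)\|$ and $\|\Pi(I-\Pi_t)\|$ both equal the sine of their largest principal angle. Moreover, $\|\Pi(I-\Pi_t)\|=\|(J-J_t)(I-\Pi_t)\|\le\|J-J_t\|$. Hence, $\|\bar b(I-\Pi)\|_F$ is also bounded by the right-hand side of (D.1).

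Next, $x=Xu$ gives $(J-J_t)w_t^-=\Gamma^{-1/2}(X(w-u))_t$. Consequently,
$$\frac1S\sum_t\|J-J_t\|_F^2=\int\operatorname{tr}(\Gamma^{-1}XVX^*)\le Kv.$$
We also have $S^{-1}\sum_t\|b_t\|_F^2\le v$ by the definition of $v$. The Cauchy–Schwarz inequality now yields $\|\bar b\|_F^2\le2Kv^2$. Adding the term at lag zero gives $\|I-\bar G\|_2^2\le(1+2K)\Delta^2$.

**Part 2.** Rotate $\Theta_s$ and $\Psi$ to their recursive versions $\Theta_s^r$ and $\Psi^r$. This leaves $\Delta$ unchanged. Let $\xi$ collect the coefficients $\Theta^r_{s,k}$ for all $s$ and $k\le p$. Define $\xi^0$ in the same way from $\Psi^r$, and let $\bar\xi$ have the seasonal average in every season. From $v\le\Delta$ and part 1,
$$|\xi-\xi^0|^2\le C_1\Delta,\qquad|\bar\xi-\xi^0|\le C_1\Delta, \tag{D.2}$$
where $C_1$ depends only on $\Psi$, $p$ and $S$.

For any array $\xi$ near $\xi^0$, define $\mathcal H(\xi)\in\mathcal W$ as follows. Take the formal inverse of the filter with coefficients $\xi$, truncate it at lag $p$, and invert the result. Then rotate each season to satisfy the scheme, and average over seasons.

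The truncated inverse is rational in $\xi$ and equals $(\Psi^r)^{-1}$ at $\xi^0$. Inversion is smooth on the open set of invertible elements of the Banach algebra of periodic filters. The rotations are smooth by Gram–Schmidt, since $\mathcal L(\Psi^r)$ is non-singular. Thus, $\mathcal H$ is smooth near $\xi^0$. By construction, $\mathcal H(\xi^0)=\Psi$, and $\mathcal H(\xi)=\bar\Theta$ for the given SPVAR($p$) if $\Delta$ is small.

The map $\mathcal H$ is invariant under cyclic shifts of the seasons, and these shifts fix $\xi^0$. Its derivative at $\xi^0$ therefore takes the same value at $\xi-\xi^0$ and at $\bar\xi-\xi^0$. Taylor's theorem and (D.2) give the claim for $\Delta\le d_0$, with $d_0>0$ depending only on $\Psi$, $p$, $S$ and the scheme. For $\Delta>d_0$, it follows from $\|\Psi-\bar\Theta\|_2\le2\sqrt m\|\Psi\|_\infty$. ∎

## E Proofs of Theorem 4.1 and Corollary 4.1

Coefficientwise convergence is metrizable, so successive approximations can be combined by a diagonal argument. It is preserved under products, and under inverses when the limiting constant terms are non-singular. For series with uniformly bounded coefficients, it is equivalent to locally uniform convergence in the open disc.

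**Necessity in Theorem 4.1.** For a member of $\mathcal S(\Psi)$, the block row $S^{-1/2}(G_1,\dots,G_S)$ has norm one on the circle. It is thus a contraction in the disc, and this property passes to limits. By Lemma A.1, $\det M_G$ has no zeros in the disc for such a member. The limiting determinant equals $\prod_s\det G_{s,0}>0$ at the origin, so it has no zeros by Hurwitz's theorem.

**Sufficiency.** Replace $G_s(z)$ by $G_s(rz)$ and let $r\uparrow1$. This reduces the problem to an invertible periodic filter $G$ with $f_G\le I$ on the circle. Let $B$ be the invertible factor of $f_G$ with $B_0\in\mathbb L$, and put $T=B^{-1}G$. Then $f_T=I$.

Lemmas E.1 and A.2 provide invertible filters $U^{(n)}$ with pooled spectrum $I$, averages $B^{(n)}\to B$ and impact matrices in $\mathbb L$. They satisfy
$$\max_s\|U_s^{(n)}-B^{(n)}\|_2^2\le2\int\operatorname{tr}(I-B^{(n)}B^{(n)*})\to0. \tag{E.1}$$
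Hence, $U^{(n)}T\to G$. It remains to correct the pooled spectrum $f_n$ of $U^{(n)}T$.

The first block row of $M_{U^{(n)}}$ has the form $(B^{(n)},Y_n)$, where $Y_nY_n^*=I-B^{(n)}B^{(n)*}$ on the circle. By Lemma A.1,
$$f_n=(B^{(n)},Y_n)\,M_TM_T^*\,(B^{(n)},Y_n)^*.$$
The first diagonal block of $M_TM_T^*$ is $I$, and $cI\le M_TM_T^*\le CI$ for some $c,C>0$. Thus, $cI\le f_n\le CI$ and $\|f_n-I\|\le(3C+1)\|Y_n\|$. By (E.1), $f_n\to I$ in measure.

Let $\Phi^{(n)}$ be the invertible factor of $f_n$ with $\Phi_0^{(n)}\in\mathbb L$. Using (A.2), Jensen's formula and bounded convergence,
$$\|\Phi^{(n)}-I\|_2^2=\int\operatorname{tr}f_n-2\operatorname{tr}\Phi_0^{(n)}+m\le\int(\operatorname{tr}f_n-m-\log\det f_n)\to0.$$
Therefore, $\Psi(\Phi^{(n)})^{-1}U^{(n)}T$ belongs to $\mathcal S(\Psi)$ and converges to $\Psi G$. If $G_s$ does not depend on $s$, then $T=\Phi^{(n)}=I$, and (E.1) gives the last claim. ∎

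**Proof of Corollary 4.1.** The conditions are necessary, because $\bar G\bar G^*\le f_G\le I$ in the disc and $\bar G_0\in\mathbb L$.

For the converse, we may assume that $g$ is a polynomial with $\max_{|z|=1}|g(z)|<1$ and $g_j(0)>0$. This is achieved by dilation, shrinking, truncation and a small perturbation. Fix $i\ne j$. For all but finitely many $\varepsilon$, the polynomials $g_j$ and $g_i+\varepsilon z$ have no common zero. We may thus also assume that $\alpha g_j+\beta g_i=1$ for real polynomials $\alpha$ and $\beta$.

Let $P(z)$ be the identity matrix with column $j$ replaced by $g$ and column $i$ replaced by $\alpha e_i-\beta e_j$. Then $\det P\equiv1$. Let $A\in\mathbb L$ be the identity matrix with column $j$ replaced by $g(0)$. The matrix $P(z)P(0)^{-1}A$ has $j$-th column $g$, constant term $A$ and a constant non-zero determinant. Multiplying its other columns by a small positive number makes it a contraction on the disc. Theorem 4.1, applied with this matrix in every season, completes the proof. ∎

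**Lemma E.1 (Concentration in Frequency).** *Let $B\in\mathcal W$ be invertible with $B_0\in\mathbb L$ and $\|B\|_\infty\le1$. There are invertible $B^{(n)}\in\mathcal W$ with $B_0^{(n)}\in\mathbb L$ and $\|B^{(n)}\|_\infty<1$ that satisfy condition (ii) of Lemma A.2, converge to $B$ coefficientwise, and have $\int\operatorname{tr}(I-B^{(n)}B^{(n)*})\to0$.*

*Proof.* We first approximate $B$ by products of exponentials, following the idea of Potapov's (1955) multiplicative representation. For $0\le\tau\le1$, let $\Phi^\tau$ be the invertible factor of $(1-\tau)I+\tau BB^*$ with constant term in $\mathbb L$. Then $\Phi^0=I$ and $\Phi^1=B$. Hence,
$$B=E^1\cdots E^q,\qquad E^l=(\Phi^{(l-1)/q})^{-1}\Phi^{l/q}.$$
Each $E^l$ is a contraction, because the spectra decrease in $\tau$. Therefore, $I-E^l=[W^l]$ with $W^l=2I-E^l-E^{l*}\ge0$.

By Jensen's formula, $\log\det\Phi^\tau_0$ is Lipschitz in $\tau$. With (A.2), this gives $\int\operatorname{tr}W^l\le C/q$ for a constant $C$. By (A.1), $\|[W^l](z)\|\le C/(q(1-|z|))$. Taylor's formula with integral remainder gives $\|E^l(z)-e^{-[W^l](z)}\|\le\frac12\|[W^l](z)\|^2$. As all factors are contractions, telescoping yields
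$$\Big\|B(z)-\prod_{l=1}^qe^{-[W^l](z)}\Big\|\le\frac{C^2}{2q(1-|z|)^2}.$$
It thus suffices to treat a fixed product $B=\prod_{l=1}^qe^{-[W^l]}$.

Let $\chi_n\ge0$ be a smooth function on the circle that is even in $\arg z$, is supported on $\{|\arg z|\le1/n\}$ and has $\int\chi_n=1$. Put
$$W^{l,n}(z)=W^l(z)\,\chi_n(z^{nS+1}),\qquad\mathcal J_n=\{|z|=1:|\arg z^{nS+1}|\le1/n\}.$$
The set $\mathcal J_n$ has normalized measure $1/(\pi n)$. Since $(\omega z)^{nS+1}=\omega z^{nS+1}$, the points $z$ and $\omega z$ never both belong to $\mathcal J_n$ when $n>S/\pi$.

The $k$-th Fourier coefficient of $W^{l,n}$ is $\sum_r\chi_{n,r}W^l_{k-r(nS+1)}$, where $\chi_{n,0}=1$ and $|\chi_{n,r}|\le1$. By absolute summability, these coefficients are uniformly bounded and converge to $W_k^l$. Hence,
$$B^{(n)}=\rho_n\prod_{l=1}^qe^{-[W^{l,n}]}$$
converges coefficientwise to $B$ for any $\rho_n\in(0,1)$ with $\rho_n\to1$.

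On the circle outside $\mathcal J_n$, the product is unitary, so $\gamma=\rho_n^{-2}-1$ there. For fixed $n$, $\gamma$ stays bounded on $\mathcal J_n$ as $\rho_n\uparrow1$. Choosing $\rho_n$ close enough to one therefore ensures condition (ii). Finally,
$$\int\operatorname{tr}(I-B^{(n)}B^{(n)*})\le m(1-\rho_n^2)+\frac m{\pi n}\to0.\qquad∎$$

## F Proof of Theorem 4.2

**Part 1.** On the circle, $\bar G\bar G^*\ge(1-\eta)I$, so $\bar G$ is non-singular there. Write $M_G=M_{\bar G}(I+Y)$. By Lemma A.1, the diagonal blocks of $Y$ vanish, and its $j$-th block row $Y_j$ satisfies
$$Y_jY_j^*=(\bar G^*\bar G)^{-1}(\omega^jz)-I\le\frac\eta{1-\eta}I\le\frac1{S-1}I.$$
For a vector $x$ with blocks $x_0,\dots,x_{S-1}$, this implies
$$|Yx|^2\le\frac1{S-1}\sum_j\big(|x|^2-|x_j|^2\big)=|x|^2.$$
Thus, $I+\tau Y$ is non-singular on the circle for $0\le\tau<1$. It is also non-singular for $\tau=1$, because $G$ is invertible. Consequently, $\det M_{\bar G}(z)=\prod_j\det\bar G(\omega^jz)$ has the same winding number as $\det M_G$, namely zero. By the argument principle, $\det\bar G$ has no zeros in the closed disc. Hence, $\bar\Theta=\Psi\bar G$ is invertible.

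In the recursive case, (A.2) and Jensen's formula now give
$$v\le-2\log\det\bar G_0=-\int\log\det(\bar G\bar G^*)\le-m\log(1-\eta).$$
The proof of Theorem 3.2 placed the gap in $[b_-v,b_+v]$, so the second claim follows.

**Part 2.** The assumptions give $\|B\|_\infty<1$ and $\gamma<1/(S-1)$. Lemma A.2(i) therefore applies.

**Part 3.** Put $\lambda=1-1/S$ and let $0<\varepsilon<\lambda$. Consider the scalar filter with $T_s=\varepsilon-z$ for $s<S$ and $T_S=\varepsilon$. It is invertible by (4), and
$$\bar T=\varepsilon-\lambda z,\qquad f_T=\varepsilon^2+\lambda-\lambda\varepsilon(z+z^{-1})\quad\text{for }|z|=1.$$
The invertible factor of $f_T$ is $\phi(z)=\phi_0+\phi_1z$, where $|\phi_1|<\phi_0$, $\phi_0^2+\phi_1^2=\varepsilon^2+\lambda$ and $\phi_0\phi_1=-\lambda\varepsilon$. Hence, $\phi\to\sqrt\lambda$ uniformly on the closed disc as $\varepsilon\to0$.

The filter $\Theta_s=\Psi T_s/\phi$ belongs to $\mathcal S(\Psi)$. Its average vanishes at $z=\varepsilon/\lambda$ and is therefore not invertible. Moreover, $\bar G\to-\sqrt\lambda\,zI$ uniformly. This gives the stated limit of $\bar\Theta$, and $\eta\to1-\lambda=1/S$. ∎
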